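# Clustering on Sliding Windows with Optimal Ratio and Optimal Point Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braverman, Lang, Levin and Monemizadeh [4] gave the first polylogarithmic space algorithm for metric $k$-median on a sliding window of size $W$. It is a 35-approximation with $2k$ centers, and it assumes that the optimal cost is polynomially bounded. Later algorithms return $k$ centers and achieve better ratios. They store $k\cdot\mathrm{polylog}(W\Delta)$ points, where $\Delta$ is the aspect ratio.

We give a $(2+\epsilon)$-approximation with $k$ centers in an arbitrary metric. For constant $\epsilon$ it stores $O(k\log R)$ points, where $R$ bounds only the factor by which the optimal cost can fall below its recent average. Under the assumption of [4] this is $O(k\log W)$ points. We show that both the ratio and the number of points are optimal. With no assumption on the costs or distances, the algorithm stores just $O(k)$ points and its expected cost, summed over all windows, is within a factor $2+\epsilon$ of the sum of the optima. Our main tools are an online facility location algorithm whose facilities move together with their clients, and an unbiased two-point summary for a group of points that move together.

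## 1 Introduction

Clustering represents a large data set by a few centers. In the $k$-median problem one chooses $k$ centers so as to minimize the total distance from the points to their nearest centers. When the points arrive in a stream, often only the recent ones matter. The sliding window model [8] expresses this by asking for a solution on the last $W$ points, using much less memory than it would take to keep them.

Babcock, Datar, Motwani and O'Callaghan [2] asked whether $k$-median can be approximated in this model in polylogarithmic space. Braverman, Lang, Levin and Monemizadeh [4] showed that it can, using $2k$ centers, if the optimal cost is at most $W^{O(1)}$ times the smallest distance. They also showed that without such an assumption, approximating every window takes $\Omega(W)$ space.

Later work [5, 3, 11, 20] removed the extra centers and improved the ratio and the dependence on $k$. All of these algorithms lose several logarithmic factors in space, and all depend on a global bound on costs or distances. We ask how many points must really be stored, and what can be guaranteed when no such bound holds.

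### 1.1 Our Contribution

Let $\mathrm{OPT}_t$ be the optimal cost of the window at time $t$, and let $\mathrm{AVG}_t$ be the average of the preceding $W$ optimal costs. For any $R\ge2$, our main result (Theorem 7) maintains $k$ centers of expected cost at most
$$(2+\epsilon)\,\mathrm{OPT}_t+\frac{\epsilon}{R}\,\mathrm{AVG}_t$$
on every stream. It stores $O(k\epsilon^{-2}\log(1/\epsilon)\log(R/\epsilon))$ points in the worst case. For constant $\epsilon$ this has the following consequences.

1. If positive optimal costs never fall below $\mathrm{AVG}_t/R$, every window is approximated within $2+\epsilon$ using $O(k\log R)$ points. The cost may grow arbitrarily fast, and the aspect ratio may be arbitrary. The assumption of [4] is a special case with $R=W^{O(1)}$.
2. On every stream, $O(k)$ points suffice for ratio $2+\epsilon$ in the total cost over all windows.
3. The first statement is tight. Ratio $2-\epsilon$ requires $\Omega(\epsilon W)$ points, and for $k\ge2$ every constant ratio requires $\Omega(\min\{W,k\log R\})$ points.

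Besides the points, the algorithm keeps $O(k\log W\log(WR))$ numbers. We do not claim that this count, or the dependence on $\epsilon$, is optimal.

Updates take polynomial time. A query takes time $(1/\epsilon)^{O(k)}\,\mathrm{polylog}(WR)$ for ratio $2+\epsilon$. It can instead call any offline $\alpha$-approximation for weighted $k$-median, and the ratio is then $2\alpha+\epsilon$. Local search [1] thus gives $6+\epsilon$ in polynomial time with $k$ centers, against 35 with $2k$ centers in [4]. Better offline ratios, such as $1+2/e+\epsilon$ [18], transfer in the same way whenever they are available for weighted inputs.

### 1.2 Related Work

The authors of [4] later obtained a constant ratio with $k$ centers in $O(k^3\log^6W)$ space [5]. Borassi, Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam [3] made the space linear in $k$. Epasto, Mahdian, Mirrokni and Zhong [11] reached ratio $1+\epsilon$ in Euclidean space.

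The closest result is due to Woodruff, Zhong and Zhou [20]. They maintain a $(1+\epsilon)$-coreset of $k\cdot\mathrm{poly}(1/\epsilon)\cdot\mathrm{polylog}(n\Delta)$ points for metrics on $[\Delta]^d$, where $n$ is the stream length. A coreset gives ratio $1+\epsilon$ when every point of the space can be tried as a center. It gives $2+\epsilon$ in our setting, where only stored points are accessible. For insertion-only Euclidean streams, Wang, Woodruff, Xie and Zhou [19] use a number of words independent of $n$, by encoding coordinates.

| Reference | Metric | Assumption | Ratio | Centers | Space |
|---|---|---|---|---|---|
| [2] | General | Bounded cost | $2^{O(1/\tau)}$ | $k$ | $O(k\tau^{-4}W^{2\tau}\log^2W)$ |
| [4] | General | Bounded cost | 35 | $2k$ | $O(k^2\log^{10}n)$ |
| [5] | General | Bounded cost | $O(1)$ | $k$ | $O(k^3\log^6W)$ |
| [3] | General | $\Delta=W^{O(1)}$ | $O(1)$ | $k$ | $O(k\log^4W\log\log W)$ |
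| [20] | Known, on $[\Delta]^d$ | Bounded $\Delta$ | $1+\epsilon$ | $k$ | $k\,\mathrm{polylog}(n\Delta)$ points |
| This work | General | Bounded cost | $2+\epsilon$ | $k$ | $O(k\log W)$ points |
| This work | General | $R$-stable | $2+\epsilon$ | $k$ | $O(k\log R)$ points |
| This work | General | None | $2+\epsilon$ in total cost | $k$ | $O(k)$ points |

Table 1: $k$-median on sliding windows, for constant $\epsilon$ and constant failure probability. Our first and last rows also use $O(k\log^2W)$ words.

We build on several known ideas. Opening facilities at random is due to Meyerson [17]. With fixed facilities, the best competitive ratio is $\Theta(\log n/\log\log n)$ [14]. Fotakis [15] obtained a constant ratio by giving facilities radii and letting new ones replace old ones, and movable facilities are studied in [10, 12]. Algorithm 1 is in this tradition, but we need to bound the entire distance travelled by the clients.

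Raising the facility price in phases comes from [6]. Keeping two blocks for each guess of the cost, with approximate counts of their active points, comes from [3]. Our two-point summary uses the elementary step of balanced sampling [9]. Its analysis compares each point with a nearby center, as in [13], and uses a sample compression argument [16].

**Outline.** Section 2 gives the model and two auxiliary lemmas. Section 3 contains the algorithm and its analysis. Section 4 proves the lower bounds.

## 2 Preliminaries

### 2.1 The Metric $k$-Median Problem

Let $(X,d)$ be a finite metric space. Point sets may contain repetitions.

**Definition 1** (Metric $k$-median)**.** For a point set $P$ and nonempty $C\subseteq X$, let $\mathrm{COST}(P,C)=\sum_{p\in P}d(p,C)$. If $P$ is weighted, so is the sum. Let $\mathrm{OPT}(P)$ be the minimum of $\mathrm{COST}(P,C)$ over $C\subseteq X$ with $|C|\le k$.

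This optimum is at most the one in [4], whose centers must lie in $P$, so our guarantees hold for that optimum too. Also $\mathrm{OPT}(Q)\le\mathrm{OPT}(P)$ for $Q\subseteq P$.

An *offline $\alpha$-approximation* takes a weighted set and returns at most $k$ of its points, with cost at most $\alpha$ times that of the best such choice. Replacing each center of a set $O$ by its nearest input point at most doubles every input point's distance. Hence the returned cost is at most $2\alpha$ times the cost of any $O\subseteq X$ with $|O|\le k$.

### 2.2 Sliding Windows Model

The stream $p_1,p_2,\dots$ is fixed in advance. The window $\mathcal W_t$ consists of the points $p_s$ with $t-W<s\le t$. These are *active*, and earlier points are *expired*. Put $\mathrm{OPT}_t=\mathrm{OPT}(\mathcal W_t)$, with $\mathrm{OPT}_t=0$ for $t\le0$, and
$$\mathrm{AVG}_t=\frac1W\sum_{s=t-W}^{t-1}\mathrm{OPT}_s .$$

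An algorithm learns about the metric only by evaluating distances between points that it holds, including the arriving point. It must output points that it holds. As in the algorithm of [4], a center may be an expired point.

We count stored points separately from *words*. A word holds an $O(\log W)$-bit integer or a real number, such as a distance or a weight. Distance evaluations, arithmetic and biased coin tosses take unit time.

**Definition 2** ($R$-stable stream)**.** A stream is *$R$-stable* if $\mathrm{AVG}_t\le R\cdot\mathrm{OPT}_t$ whenever $\mathrm{OPT}_t>0$.

Let $d_{\min}$ be the smallest distance between distinct stream points. If $\mathrm{OPT}_t>0$, then two distinct points share a center, so $\mathrm{OPT}_t\ge d_{\min}$. Thus a stream whose optimal costs are at most $W^cd_{\min}$, as in [4], is $W^c$-stable. Likewise, a stream of aspect ratio $\Delta$ is $W\Delta$-stable.

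### 2.3 Transports, Counters and Scales

**Definition 3** (Transport)**.** A *transport* keeps the points seen so far partitioned into *piles*, each located at a stored point. A new point $p$ starts as its own pile at $p$. A pile may be moved, and piles at the same location may be joined. We write $L(p)$ for the total distance travelled by $p$, and call $T=\sum_pL(p)$ the *movement*.

The locations and sizes of the piles suffice to maintain $T$ exactly. Each point $p$ is within distance $L(p)$ of its pile.

**Definition 4** (Counter)**.** Given a set of arrival times from an interval of length $W$, let $n(s)$ be the number of them that are at least $s$. An *$\eta$-counter* returns, for any $s$, a value $\hat n(s)$ with $|\hat n(s)-n(s)|\le\eta\,n(s)$.

If times are inserted in increasing order, the exponential histogram [8] is a deterministic $\eta$-counter of $O(\eta^{-1}\log W)$ words. We also need counters that can be merged. The following is a version of the biased quantile summary of [7].

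**Lemma 5.** *For $\eta\le1/2$ there are deterministic $\eta$-counters of $O(\eta^{-1}\log^2W)$ words that support disjoint unions in time polynomial in their size. The estimate $\hat n$ is integer-valued and nonincreasing.*

*Proof.* Take the tree of dyadic intervals, of height $h=\lceil\log_2W\rceil$, and let $\theta=\eta/h$. Each time is assigned to a node containing it, initially a leaf. We store the nonzero totals $c(v)$. Let $\hat n(s)$ be the sum of $c(v)$ over nodes contained in $[s,\infty)$. Write $n_v$ and $\hat n_v$ for $n$ and $\hat n$ at the first time after the interval $v$.

We maintain $c(v)\le\theta n_v$ at internal nodes. The times missed by $\hat n(s)$ are assigned to the at most $h$ nodes containing both $s-1$ and $s$. Each such node holds at most $\theta n(s)$, so $(1-\eta)n(s)\le\hat n(s)\le n(s)$.

To form a union, add the totals, which preserves the invariant. Then visit the nodes with a nonempty proper descendant, from the top down. At $v$, move as many times as possible from proper descendants to $v$ without raising $c(v)$ above $\theta\hat n_v$. Later steps of the pass change neither $c(v)$ nor $\hat n_v$. So afterwards, every node with a nonempty proper descendant has $c(v)>\theta\hat n_v-1$. It suffices to count these nodes.

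If $\hat n_v<2/\theta$, then $v$ contains one of the latest $4/\theta+1$ times. There are $O(h/\theta)$ such nodes. The others have $c(v)>\theta\hat n_v/2\ge1$. Order them by decreasing right endpoint, with ancestors first in ties. A node preceding $v$ either lies to its right or is its ancestor. The former hold at most $\hat n_v$ in total, and the latter at most $h\theta n_v\le\hat n_v$. So each node multiplies the running total by at least $1+\theta/4$, and there are $O(\theta^{-1}\log W)$ of them. □

The next lemma bounds a count over all distance scales without reference to the aspect ratio. Call a set *$x$-separated* if all its pairwise distances exceed $x$.

**Lemma 6.** *Let $Y\subseteq X$ and let $b\ge1$ be an integer. For each $i\in\mathbb Z$, let $Y_i\subseteq Y$ be $2^i$-separated. Suppose that every $y\in Y_i$ has a partner $y'\in Y$ with $2^i<d(y,y')\le2^{i+b}$. Then $\sum_i|Y_i|\le2(b+3)|Y|$.*

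*Proof.* Let $\pi_i$ be the largest size of a $2^i$-separated subset of $Y$. Fix $i$, and let $S\subseteq Y$ be $2^{i+b+2}$-separated of size $\pi_{i+b+2}$.

Adding to $S$ the points of $Y_i$ at distance more than $2^{i-1}$ from $S$ gives a $2^{i-1}$-separated set. So there are at most $\pi_{i-1}-\pi_{i+b+2}$ such points.

Each remaining $y\in Y_i$ is within $2^{i-1}$ of some $s(y)\in S$, and these $s(y)$ are distinct. Its partner satisfies $2^{i-1}<d(y',s(y))\le\frac54 2^{i+b}$. Therefore the partners are distinct, and adding them to $S$ also gives a $2^{i-1}$-separated set.

Hence $|Y_i|\le2(\pi_{i-1}-\pi_{i+b+2})$, and the sum telescopes. □

## 3 $(2+\epsilon)$-Approximation Algorithm for the $k$-Median Problem on Sliding Windows

Our main result is the following. We write $x_+=\max(x,0)$.

**Theorem 7.** *Let $0<\epsilon\le1/4$ and $R\ge2$, and let $\mathcal A$ be an offline $\alpha$-approximation for a constant $\alpha\ge1$. There is a randomized sliding window algorithm that, on every stream and at every time $t$, returns a set $C_t$ of at most $k$ centers with*
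$$\mathbb E\big[(\mathrm{COST}(\mathcal W_t,C_t)-2\alpha\,\mathrm{OPT}_t)_+\big]\le\epsilon\,(\mathrm{OPT}_t+\mathrm{AVG}_t/R).$$
*In the worst case it stores $S=O(k\epsilon^{-2}\log(1/\epsilon)\log(R/\epsilon))$ points and $O(\epsilon^{-1}(S\log W+k\log^2W))$ words. An update takes time $\mathrm{poly}(k,1/\epsilon,\log W,\log R)$. A query takes the same time, plus one call to $\mathcal A$ on $O(k\epsilon^{-2}\log(1/\epsilon))$ weighted points.*

Exhaustive search has $\alpha=1$, and takes time $(1/\epsilon)^{O(k)}$ on an instance of this size.

Throughout, $m$ is a sufficiently large constant multiple of $k$, fixed in the proof of Lemma 9, and $M=\lceil m\epsilon^{-2}\ln(1/\epsilon)\rceil$.

**Overview of Algorithm 1 (DRIFT).** DRIFT is a transport with a price $\lambda>0$. Its piles are called *anchors*. An anchor has a position $z$, a radius $\rho$ of the form $\lambda2^{-j}$, and a tally. Define
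$$D(x)=\min_{\text{anchors }(z,\rho)}\big(d(x,z)+4\rho\big),$$
with $D=\infty$ if there are no anchors. Anchors are never deleted. Each goes through *stages*, halving its radius from one stage to the next. Every stage begins with tally zero.

> **Algorithm 1** DRIFT($\lambda$), upon the arrival of $p$
>
> 1. Let $(z,\rho)$ be an anchor attaining $D(p)$. Call $p$ *near* if this anchor exists and $d(p,z)\le\rho$, and *far* otherwise.
> 2. If $p$ is far, let $u(p)=\min(\lambda,D(p))$.
>    - With probability $u(p)/\lambda$, *open* an anchor at $p$ with radius in $(u(p)/16,\,u(p)/8]$.
>    - Otherwise move $p$ to $z$ and join it to that anchor.
> 3. If $p$ is near, move it to $z$, join it to that anchor, and increment the tally.
>    - With probability $2\rho/\lambda$, *jump*: move the whole anchor to the point $p$ and begin a stage of radius $\rho/2$.
>    - If there is no jump and the tally equals $\lambda/\rho$, *time out*: begin a stage of radius $\rho/2$ at $z$.

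Let $N$ be the number of anchors and $T$ the movement. An update *overflows* if it would make $N+T/\lambda>m$. The first update never overflows.

**The backbone.** The *backbone* is a transport that needs no price in advance. It works in phases. The first phase has price $0$, only joins equal points, and ends when a $(k+1)$-th distinct point arrives. Every later phase runs a fresh copy of DRIFT at its price $\lambda$ on the arriving points. It ends at the first overflow, and the overflowing update is undone.

When a phase ends, the new point forms its own pile. We run a fixed deterministic polynomial-time offline $O(1)$-approximation, such as [1], on all piles weighted by their sizes. We move each pile to its nearest returned center, and join the piles there. The next price is $\max(2\lambda,T/m)$, where $T$ is now the total movement of the backbone.

There are always at most $m+k+1\le2m$ piles. Each carries an $\epsilon$-counter from Lemma 5. A *snapshot* is a copy of the pile locations, together with their functions $\hat n$ with positive values rounded down to powers of $1+\epsilon$. These are $2\epsilon$-counters of $O(\epsilon^{-1}\log W)$ words.

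**Blocks and groups.** A *DRIFT block of level $\Lambda$* is an interval of the stream on which a fresh copy of DRIFT($\Lambda/m$) runs without overflow. It has at most $m$ anchors and movement at most $\Lambda$.

We partition its points into *groups*, which do not affect the run of DRIFT. A group is either *open* and travels with a pile, or *closed* and never changes again. A pile has at most one open group, and a new point starts as an open group by itself. Let $\ell(p)$ be the distance that $p$ has travelled while in an open group, and let $\sigma(g)=\sum_{p\in g}\ell(p)$. With $\tau=\Lambda/M$, the rules are:

- If an open group $g$ is about to move a distance $x$ and $\sigma(g)+|g|x>\tau$, it is closed and stays where it is.
- When the new point joins an anchor, their open groups, if any, are united. The union $g$ is closed if $\sigma(g)>\tau$.

A group stores its location $z_g$, the numbers $|g|$ and $\sigma(g)$, its first and last arrival times, and an exponential histogram with error $\epsilon$. It also stores a *summary*. This consists of at most two of its points, with their values $\ell(p)$ and positive weights $w_p$, such that
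$$\sum_pw_p=|g|,\qquad\sum_pw_p\ell(p)=\sigma(g).\tag{1}$$

A new point has weight 1. Moves and unions preserve (1). If a union has three weighted points, choose a vector $v\ne0$ on them with $\sum v_p=\sum v_p\ell(p)=0$. Let $a,b>0$ be maximal such that $w+av\ge0$ and $w-bv\ge0$. Replace $w$ by $w+av$ with probability $b/(a+b)$, and by $w-bv$ otherwise. This preserves (1) and the expectation of $w$. It makes some weight zero, and points of weight zero are discarded.

**Overview of Algorithm 2 ($k$-MEDIAN).** We cut the stream into *epochs* of $\lceil W/2\rceil$ points, so that a window meets at most three. Each epoch has its own backbone, whose movement $T$ determines the cost scales that we keep. A power of two $\Lambda=2^i$, $i\in\mathbb Z$, is a *live level* while
$$T/R\le\Lambda<T/\epsilon .$$
A live level partitions its epoch into blocks and retains the last two. Its first block is a snapshot, and the others are DRIFT blocks. All components use independent coins.

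> **Algorithm 2** $k$-MEDIAN on sliding windows
>
> **Update Process**, upon the arrival of $p_t$:
>
> 1. Discard any epoch with no active point. Feed $p_t$ to the backbone of the current epoch.
> 2. Delete the levels of this epoch that are no longer live. Start each newly live level with a snapshot of the backbone as it was before $p_t$, followed by a fresh DRIFT block.
> 3. At each live level of this epoch, feed $p_t$ to the last block. On overflow, undo the update and start a fresh block with $p_t$. Retain only the last two blocks.
>
> **Output Process:**
>
> 1. For each epoch, let $Q$ be its active points. Select the retained blocks of the smallest live level whose retained blocks contain $Q$, and call this level $\Lambda(Q)$. If there is none, select a current snapshot of the backbone and put $\Lambda(Q)=T/\epsilon$.
> 2. In the selected blocks, call a group *whole* if all its points are active. The *coarse sets* are the snapshot piles and the groups with both active and expired points.
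> 3. Form a weighted set $\nu$ from the summaries of the whole groups and the locations of the coarse sets. Each location has the weight $\hat n(t-W+1)$ given by its counter.
> 4. Return $C_t=\mathcal A(\nu)$.

Since $T$ never decreases, we have $T\le\epsilon\Lambda$ just before a level $\Lambda$ becomes live. So every selected snapshot has movement at most $\epsilon\Lambda(Q)$.

**Analysis.** We prove the approximation guarantee first. The central fact is that DRIFT loses no logarithmic factor.

**Lemma 8.** *On any fixed input $P$, DRIFT($\lambda$) satisfies*
$$\mathbb E[N+T/\lambda]\le c_0\,(k+\mathrm{OPT}(P)/\lambda),\qquad c_0=10^4 .$$

*Proof.* Rescale so that $\lambda=1$. The radii are then powers of two, at most $1/8$. Fix an optimal center set $O$. Let $o(x)$ be a center nearest to $x$, let $r(x)=d(x,O)$, and let $K=\sum_{p\in P}r(p)=\mathrm{OPT}(P)$. We denote a stage by its position and radius $(z,\rho)$. Sums over stages include all stages ever begun.

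*Step 1: stages of equal radius are far apart.* The function $D$ is 1-Lipschitz. It never increases with time, because a change of stage moves an anchor by at most $\rho$ and lowers the term $4\rho$ by $2\rho$.

Just before the update that begins a stage $(z',\rho')$, we have $D(z')\ge8\rho'$. For an opening, this is the choice of radius. Otherwise the previous stage $(z,2\rho')$ attains $D(p)=d(p,z)+8\rho'$. Then both $D(p)$ and $D(z)$ are at least $8\rho'$, and $z'$ is $p$ or $z$.

Any earlier stage $(z'',\rho')$ gives $D(z')\le d(z',z'')+4\rho'$. Therefore
$$\text{two stages of the same radius }\rho\text{ have positions at least }4\rho\text{ apart.}\tag{2}$$

*Step 2: positions are close to $O$ on average.* Let $\Psi=\sum_{(z,\rho)}r(z)/\rho$. Given the past, an opening at $p$ adds at most $16r(p)$ to $\Psi$ in expectation. A jump to $p$ adds $2\rho\cdot r(p)/(\rho/2)=4r(p)$ in expectation. Only one of the two is possible for $p$.

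Given the history at its start, a stage times out with probability at most $(1-2\rho)^{1/\rho}<1/4$. Its successor then has twice its term. So $\mathbb E\Psi\le16K+\frac12\mathbb E\Psi$. The expectation is finite, and hence
$$\mathbb E\Psi\le32K .$$

*Step 3: the number of anchors.* Let $Y$ consist of $O$ and the positions of all stages with $r(z)>\rho/8$. Then $|Y|\le k+8\Psi$. Give each stage $(z,\rho)$ a *proxy* in $Y$ within distance $\rho/8$ of $z$. By (2), the proxies of the stages of radius $\rho$ are distinct and $\rho$-separated. In particular, there are at most $|Y|$ openings with $D(p)\ge1$, since they all have radius $1/8$.

Consider an opening $(p,\rho)$ with $D(p)<1$. Let $(z,\rho_0)$ attain $D(p)$, and let $x=d(p,z)$. Since $p$ is far, $\rho_0<x$, and so $x<D(p)<5x$. Also $8\rho\le D(p)<16\rho$, which gives $8\rho/5<x<16\rho$. The distance between the proxies of these two stages therefore lies between
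$$\tfrac78x-\tfrac18\rho>\rho\qquad\text{and}\qquad\tfrac98x+\tfrac18\rho<32\rho .$$

Apply Lemma 6 with $b=5$, taking for $Y_i$ the proxies of such openings of radius $2^i$. There are at most $16|Y|$ such openings. So $N\le17|Y|$ in every run, and
$$\mathbb EN\le17(k+256K).$$

*Step 4: far points.* An anchor of radius $\rho$ travels at most $2\rho$ in the future. So a far point that opens an anchor has $L(p)\le u(p)/4$. A far point that does not open one has $u(p)<1$, and $L(p)\le d(p,z)+2\rho\le D(p)=u(p)$. Since $u(p)$ is the conditional probability of an opening,
$$\mathbb E\sum_{p\text{ far}}L(p)\le\mathbb EN .$$

*Step 5: near points.* Let $A$ be the sum of the first moves $d(p,z)$ of the near points. An anchor of radius $\rho$ holds at most $1/\rho+1/(2\rho)+\dots\le2/\rho$ near points. When a near point $p$ arrives, these points jump a distance $d(p,z)$ with probability $2\rho$. Hence
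$$\mathbb E\sum_{p\text{ near}}L(p)\le5\,\mathbb EA .$$

For a stage $s=(z,\rho)$ with $r(z)\le\rho/2$, let $\gamma(s)$ be the largest distance from $o(z)$ to a point of $O$ that does not exceed $2\rho$. For other stages let $\gamma(s)=0$. We claim that every near point $p$ received in stage $s$ satisfies
$$d(p,z)\le2r(p)+2r(z)+2\gamma(s).$$
Indeed, suppose $r(p)+r(z)<d(p,z)/2$. Then $r(z)<\rho/2$, and $d(o(p),o(z))$ lies between $d(p,z)/2$ and $3\rho/2$. So $\gamma(s)\ge d(p,z)/2$, which proves the claim. A stage receives at most $1/\rho$ near points, so
$$A\le2K+2\Psi+2\sum_{s=(z,\rho)}\gamma(s)/\rho .$$

Fix $j\ge0$ and consider the stages with $2^{-j}\rho<\gamma(s)\le2^{1-j}\rho$. By (2), those of a given radius $\rho$ have centers $o(z)$ at mutual distance at least $3\rho$. Apply Lemma 6 with $Y=O$ and $b=1$, taking for $Y_i$ the centers $o(z)$ of these stages with $\rho=2^{i+j}$. It shows that there are at most $8k$ such stages. Summing over $j$ gives $\sum_s\gamma(s)/\rho\le32k$. Therefore $\mathbb EA\le66K+64k$.

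Altogether, $\mathbb E[N+T]\le2\,\mathbb EN+5\,\mathbb EA\le354k+9034K$. □

**Lemma 9.** *On any fixed input $P$, the backbone satisfies $\mathbb ET=O(\mathrm{OPT}(P))$.*

*Proof.* If $\mathrm{OPT}(P)=0$, the first phase never ends and $T=0$. Otherwise let $\lambda_0=\mathrm{OPT}(P)/k$. Ending the first phase takes positive movement, so all later prices are positive.

A phase of price $\lambda$ starts with $T\le m\lambda$, and so $T\le2m\lambda$ until it ends. The piles have optimal cost at most $\mathrm{OPT}(P)+T$. Hence the moves at the end of a phase cost at most $c_1(\mathrm{OPT}(P)+T)$, for an absolute integer constant $c_1\ge1$. With $B=3c_1+2$, the next price is at most $B\max(\lambda,\lambda_0)$. We fix
$$m=4Bc_0k .$$

Condition on the history at the start of a phase of price $\lambda\ge\lambda_0$. Apply Lemma 8 to the rest of $P$. The quantity bounded there is nondecreasing in time, so by Markov's inequality the phase ends with probability at most $2c_0k/m=1/(2B)$.

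Thus a $(j+1)$-th phase of price at least $\lambda_0$ occurs with probability at most $(2B)^{-j}$, and its price is at most $B^{j+1}\lambda_0$. The expected final price is at most $\sum_{j\ge0}2^{-j}B\lambda_0=2B\lambda_0$. So $\mathbb ET\le4mB\lambda_0=O(\mathrm{OPT}(P))$. □

**Lemma 10.** *In a DRIFT block of level $\Lambda$:*

*(a) There are at most $M+m$ groups. Each has $\sigma(g)\le2\Lambda/M$, and $\sum_g\sigma(g)\le\Lambda$.*

*(b) For any time $s$, at most $m$ groups contain both a point that arrived before $s$ and a point that did not.*

*(c) Given the run of DRIFT, the summaries of different groups are independent, and $\mathbb Ew_p=1$ for every point. Here a discarded point has weight $0$.*

*Proof.* (a) Open groups have $\sigma\le\tau$, so every group has $\sigma\le2\tau$. The bound on the sum follows from $\ell(p)\le L(p)$. Either closing rule implies $\sum_{p\in g}L(p)>\tau$ by the end of that update. The groups are disjoint and the movement is at most $M\tau$, so at most $M$ groups are closed. At most $m$ are open.

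(b) Closed groups never change. So each such group contains one of the at most $m$ groups that were open just before time $s$.

(c) The groups and the values $\ell(p)$ are determined by the run of DRIFT. Every reduction of a summary preserves expected weights. The summaries of different groups depend on disjoint sets of coins. □

Now fix a query time $t$. Let $\bar\Lambda$ be the sum of $\Lambda(Q)$ over the epochs that meet $\mathcal W_t$.

**Lemma 11.** $\mathbb E\bar\Lambda=O(\mathrm{OPT}_t+\mathrm{AVG}_t/R)$.

*Proof.* Fix an epoch. Let $E$ be the points it has received, and let $Q$ be the active suffix of $E$. Condition on the run of its backbone. This fixes $T$, the live levels and the times at which they became live, and it leaves the levels independent. If $T=0$, then $\Lambda(Q)=0$, so assume $T>0$.

Say that a live level $\Lambda$ *fails* if its retained blocks do not contain $Q$. In that case the older retained block is a DRIFT block that began within $Q$ and overflowed. So the first DRIFT block to begin within $Q$ has overflowed. Given its starting time, that block runs on a fixed suffix of $Q$ with fresh coins. By Lemma 8 and Markov's inequality,
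$$\Pr[\Lambda\text{ fails}]\le\frac{c_0k}{m}+\frac{c_0\,\mathrm{OPT}(Q)}{\Lambda}.$$
This is at most $1/4$ when $\Lambda\ge8c_0\mathrm{OPT}(Q)$.

Let $\Lambda^*$ be the least power of two that is at least $\max(T/R,\,8c_0\mathrm{OPT}(Q))$. We always have $\Lambda(Q)\le T/\epsilon$. So if $\Lambda(Q)>2^j\Lambda^*$ with $j\ge0$, the levels $\Lambda^*,\dots,2^j\Lambda^*$ are all live and all fail. This has probability at most $4^{-j-1}$, and so the conditional expectation of $\Lambda(Q)$ is at most $2\Lambda^*$. By Lemma 9,
$$\mathbb E\Lambda(Q)=O(\mathrm{OPT}(Q)+\mathrm{OPT}(E)/R).$$

We have $\mathrm{OPT}(Q)\le\mathrm{OPT}_t$, which settles the case $E=Q$. Otherwise $E$ occupies an interval $[a,b]$ with $a\le t-W<b$. It is contained in $\mathcal W_s$ for all $s\in[b,a+W-1]$. These are more than $W/2$ times, all in $[t-W,t-1]$. Hence $\mathrm{OPT}(E)\le2\,\mathrm{AVG}_t$. Summing over at most three epochs proves the lemma. □

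**Lemma 12.** *Fix a nonempty $C_0\subseteq X$. There is a random variable $Z\ge0$ with $\mathbb EZ=O(\epsilon)\,(\mathrm{OPT}_t+\mathrm{AVG}_t/R)$ such that*
$$|\mathrm{COST}(\nu,C)-\mathrm{COST}(\mathcal W_t,C)|\le2\epsilon\,\mathrm{COST}(\mathcal W_t,C)+Z$$
*holds simultaneously for $C=C_0$ and for every nonempty set $C$ of at most $k$ points of $\nu$.*

*Proof.* Condition on all coins except those used in the summaries. This fixes $\bar\Lambda$, the whole groups and the coarse sets. Every active point lies in exactly one of these sets.

*Coarse sets.* For a snapshot pile, write $\sigma$ for the sum of $L(p)$ over its points when the snapshot was taken. In one selected block, the values $\sigma$ of the coarse sets add up to at most $\epsilon\Lambda(Q)$. For a snapshot this was noted after Algorithm 2. For a DRIFT block, Lemma 10 gives the bound $2m\Lambda(Q)/M\le\epsilon\Lambda(Q)$. Each epoch has at most two selected blocks, so the total is at most $2\epsilon\bar\Lambda$.

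Take a coarse set at location $z$, with $n$ active points whose cost with respect to $C$ is $F$. Then $|n\,d(z,C)-F|\le\sigma$. Its counter has relative error at most $2\epsilon$, so $|\hat n\,d(z,C)-F|\le2\epsilon F+2\sigma$. For every $C$, the coarse sets thus contribute an error of at most
$$2\epsilon\,\mathrm{COST}(\mathcal W_t,C)+4\epsilon\bar\Lambda .$$

*Whole groups.* The error of a whole group is
$$\xi_g(C)=\sum_{p\in g}w_p\,d(p,C)-\sum_{p\in g}d(p,C).$$
By (1) and $d(p,z_g)\le\ell(p)$, both sums are within $\sigma(g)$ of $|g|\,d(z_g,C)$. So $|\xi_g(C)|\le2\sigma(g)$ for every $C$.

For fixed $C$, Lemma 10(c) shows that the $\xi_g(C)$ are independent with mean zero. Each lies in an interval of length $2\sigma(g)$. By Lemma 10(a),
$$\sigma(g)\le2\bar\Lambda/M,\qquad V:=\sum_{g\text{ whole}}\sigma(g)^2\le4\bar\Lambda^2/M .$$

It remains to handle sets $C$ that depend on the summaries. Give each whole group two labelled *slots* holding its summary points, with a repetition if necessary. Give each coarse set one slot holding its location. At most six blocks are selected, so there are at most $24M$ slots. The number $J$ of nonempty sets of at most $k$ slots satisfies
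$$\ln J\le k\ln(24eM/k)=O(k\log(1/\epsilon)).$$

For such a set $I$, let $C_I$ be the points in its slots. Let $\Xi_I$ be the sum of $\xi_g(C_I)$ over the whole groups that own no slot of $I$. The omitted groups contribute at most $4k\bar\Lambda/M\le\epsilon\bar\Lambda$ in absolute value.

Given the summaries of the omitted groups, $C_I$ is fixed. Hoeffding's lemma therefore gives $\mathbb Ee^{x\Xi_I}\le e^{x^2V/2}$ for all real $x$. The same bound holds for $\Xi_0=\sum_g\xi_g(C_0)$. By the maximal inequality for sub-Gaussian variables, the largest absolute value $\Xi^*$ of these $J+1$ sums satisfies
$$\mathbb E\,\Xi^*\le\sqrt{2V\ln(2J+2)}=O(\epsilon\bar\Lambda).$$

Put $Z=\Xi^*+5\epsilon\bar\Lambda$, remove the conditioning, and apply Lemma 11. □

We turn to the space and time bounds.

**Lemma 13.** *Algorithm 2 meets the resource bounds of Theorem 7 in every run.*

*Proof.* At most three epochs are stored. Each has a backbone with $O(k)$ piles, whose counters take $O(k\epsilon^{-1}\log^2W)$ words by Lemma 5. Each also has $O(\log(R/\epsilon))$ live levels, with two blocks per level.

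By Lemma 10(a), a block holds $O(M)$ points and $O(M)$ counters of $O(\epsilon^{-1}\log W)$ words. Times are recorded relative to the start of their epoch. Keeping the previous state, in order to undo an update or take a snapshot, at most doubles the space.

An update performs one step in each running copy of DRIFT, at most one offline clustering of $O(k)$ piles, and polynomially many counter operations. Finally, $\nu$ has $O(M)$ points. □

*Proof of Theorem 7.* Let $O$ be optimal for $\mathcal W_t$. By Section 2.1, $\mathrm{COST}(\nu,C_t)\le2\alpha\,\mathrm{COST}(\nu,O)$. Lemma 12 with $C_0=O$ gives
$$(1-2\epsilon)\,\mathrm{COST}(\mathcal W_t,C_t)\le\mathrm{COST}(\nu,C_t)+Z\le2\alpha\big((1+2\epsilon)\mathrm{OPT}_t+Z\big)+Z .$$
Hence $\mathrm{COST}(\mathcal W_t,C_t)\le2\alpha\,\mathrm{OPT}_t+O(\epsilon\,\mathrm{OPT}_t+Z)$. Running the algorithm with $\epsilon$ divided by a suitable constant gives the stated inequality. Lemma 13 gives the rest. □

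The first consequence needs no assumption on the stream.

**Corollary 14.** *There is an algorithm that stores $O(k\epsilon^{-2}\log^2(1/\epsilon))$ points, returns at most $k$ centers, and satisfies, for every stream and every $n$,*
$$\mathbb E\sum_{t=1}^n\mathrm{COST}(\mathcal W_t,C_t)\le(2\alpha+\epsilon)\sum_{t=1}^n\mathrm{OPT}_t .$$

*Proof.* Apply Theorem 7 with $R=2$ and accuracy $\epsilon/2$. Sum over $t$, using $\sum_{t\le n}\mathrm{AVG}_t\le\sum_{t\le n}\mathrm{OPT}_t$. □

The second covers the setting of Theorem 8 and Corollary 11 of [4], where $R=W^{O(1)}$.

**Corollary 15.** *On $R$-stable streams, the resources of Theorem 7 suffice to return at most $k$ centers with $\mathbb E\,\mathrm{COST}(\mathcal W_t,C_t)\le(2\alpha+\epsilon)\mathrm{OPT}_t$ at every time $t$. For $0<\delta\le1/2$, multiplying the resources by $O(\log(1/\delta))$ gives this ratio with probability $1-\delta$ at any given time.*

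*Proof.* Also store the $k+1$ most recently seen distinct points, with their last arrival times. If at most $k$ of them are active, return those, at cost zero. Otherwise $\mathrm{OPT}_t>0$, so $\mathrm{AVG}_t/R\le\mathrm{OPT}_t$, and Theorem 7 with accuracy $\epsilon/2$ gives the first claim.

For the second, run $2q$ independent copies, where $q=O(\log(1/\delta))$. The first $q$ copies propose center sets. By Markov's inequality, with probability $1-e^{-\Omega(q)}$ some proposal has ratio $2\alpha+O(\epsilon)$.

Fix a proposal $C$, and note that $\mathrm{COST}(\mathcal W_t,C)\ge\mathrm{OPT}_t$. By Lemma 12 with $C_0=C$ and Markov's inequality, each of the other $q$ copies estimates this cost within a factor $1\pm O(\epsilon)$ with probability at least $9/10$. The medians of these estimates are then accurate for all proposals with probability $1-qe^{-\Omega(q)}$. Return the proposal with the smallest median, and rescale $\epsilon$. □

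## 4 Lower Bounds on $k$-Median Clustering in Sliding Windows

Both bounds hold in the model of Section 2.2, with unlimited time and unlimited words. We only require the algorithm to achieve its ratio with probability at least $1/2$ at each given time.

The first bound shows that the ratio in Corollary 15 with $\alpha=1$ is optimal. It is the standard argument with a hidden center, which we include for completeness.

**Theorem 16.** *Let $0<\epsilon<1$ and $W\ge4(k+1)/\epsilon$. Every $(2-\epsilon)$-approximation stores $\Omega(\epsilon W)$ points in expectation on some 1-stable stream.*

*Proof.* The stream has $W$ distinct points. Nothing expires, so it is 1-stable. Let $n=\lfloor\epsilon W/4\rfloor$, and choose $x$ uniformly among the first $n$ points. The point $x$ is at distance 1 from each of the last $W-n$ points. All other distances are 2.

The center $x$ alone has cost less than $W+n\le(1+\epsilon/4)W$. Any $k$ centers that omit $x$ cost at least $2(W-k-1)\ge2(1-\epsilon/4)W$. The quotient exceeds $2-\epsilon$, so the algorithm must hold $x$ after time $n$ with probability at least $1/2$. Its state at that time is independent of $x$. Hence it holds at least $n/2$ points in expectation. □

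The second bound shows that $O(k\log R)$ points is optimal. It adapts the geometrically decreasing stream of [4, Section 4], using $k-1$ points at each scale.

**Theorem 17.** *Let $k\ge2$, $\beta\ge1$, $R\ge4\beta$ and $W\ge3k$. Every $\beta$-approximation for $R$-stable streams stores*
$$\Omega\big(\min\{W,\ k\log R/\log(4\beta)\}\big)$$
*points in expectation on some such stream.*

*Proof.* Let $\varphi=4\beta$, $j=k-1$, and
$$h=\min\{\lfloor\log_\varphi R\rfloor,\ \lfloor(W-1)/j\rfloor-1\}\ge1 .$$
The metric is a star with hub $o$. For $0\le i\le h$, it has a set $B_i$ of $j$ leaves at distance $\varphi^i$ from $o$. The stream presents $B_h,\dots,B_0$ and then copies of $o$. At time $t_i=(h-i)j+W$, the window consists of $B_i,\dots,B_0$ and at least one copy of $o$. The stream stops at time $t_1$.

We first check stability. Up to time $W$ the optimal cost is nondecreasing. Every later window has at least $2j+1$ distinct points, of which at least $j$ are not centers, so it costs at least $j$. The centers $B_h\cup\{o\}$ show that every window costs less than $2j\varphi^{h-1}\le jR$. So the stream is $R$-stable.

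For $i\ge1$, the centers $B_i\cup\{o\}$ give
$$\mathrm{OPT}_{t_i}<2j\varphi^{i-1}=j\varphi^i/(2\beta).$$
A point of $B_i$ that is not a center pays at least $\varphi^i$. So a $\beta$-approximate solution at time $t_i$ contains more than $j/2$ points of $B_i$.

These points never reappear, so the algorithm must hold them at time $(h+1)j$. Summing over $i=1,\dots,h$, it holds at least $jh/4$ points in expectation at that time. □
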